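# ESTIMATION OF GAUSSIAN FACTOR MODELS: HOW MANY DISTURBANCES MAY BE ARBITRARILY CORRELATED?

Claude

*Autonomous unpublished manuscript*

ABSTRACT: Heaton, C. and V. Solo (2006) allow $M$ of the $N$ disturbances of a factor model to be strongly correlated, and obtain a rate of convergence which deteriorates with $M$. This paper determines how much deterioration is unavoidable. The model is Gaussian and serially independent, with a known, fixed number of pervasive factors and bounded loadings and variances. If the sample length $T$ is at least a fixed power of $N$, and $M$ is at most a small fixed fraction of $N$, the minimax squared error for the factor space is of exact order

$$\frac1N+\frac{M}{N^{3/2}T^{1/2}}+\frac{M^2}{N^2T\log N}.$$

In this range the rate $1/N$ of a strict factor model is attainable if and only if $M=O(\sqrt{NT})$, whereas principal components require $M=O(\sqrt N)$. If instead $T$ is fixed and $M$ is proportional to $N$, no estimator is uniformly consistent.

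## 1. Introduction

This paper concerns the recovery of the factors in the model

$$X=FB'+n.\tag{1}$$

Here $X$ is the observed $T\times N$ data matrix, $F$ is the $T\times k$ matrix of factors with rows $f_t'$, $B$ is the $N\times k$ matrix of loadings with rows $b_i'$, and $n$ is the matrix of disturbances with rows $n_t'$. We write $\Psi=E(n_tn_t')$.

The standard theory limits the correlation in $\Psi$. Chamberlain, G. and M. Rothschild (1983) bound its eigenvalues, while Stock, J. H. and M. W. Watson (2002) and Bai, J. (2003) bound sums of its absolute entries. Under weak dependence and pervasive factors, Bai, J. and S. Ng (2023) show that principal components estimate the factor space with squared error of order $1/N+1/T^2$. Boivin, J. and S. Ng (2006) find that adding series with correlated disturbances can make the estimates worse.

Heaton, C. and V. Solo (2006, Section 2.5) study this by dividing the disturbances into a weakly correlated set and a strongly correlated set of size $M$. They observe that the usual assumptions accommodate $M=O(\sqrt N)$. Their own theory covers $M=O(N^{1-\alpha})$ for any $\alpha>0$, with a squared error of order $1/T+M/N$. This leaves open whether the information lost to strong correlation is missing from the data or only from the principal components.

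Later work has put structure on the strong correlation, through a sparse vector autoregression in Lin, J. and G. Michailidis (2019) and through local factors in Freyaldenhoven, S. (2019). Cen, Z., H. Yan and H. Cho (2026) allow arbitrary anomalies, but in dates rather than in variables.

The closest results known to us come from robust statistics. With one factor and unit loadings, the columns of $X$ are $N$ noisy copies of a vector in $\mathbb R^T$. If a fraction $M/N$ are arbitrary outliers, the results of Chen, M., C. Gao and Z. Ren (2018) give a squared error per date of $1/N+M^2/(N^2T)$. If the outliers are mean shifts of independent Gaussian noise, a logarithmic gain is possible. Kotekal, S. and C. Gao (2024) find the exact rate in one dimension, building on Cai, T. T. and J. Jin (2010). Diakonikolas, I., G. Iakovidis, D. M. Kane and T. Pittas (2025) obtain nearly optimal multivariate bounds by reducing the dimension first. These gains depend on every outlier carrying its own independent noise. A strongly correlated disturbance need have no such component.

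We find the minimax rate when the correlations involving the strong set are unrestricted, and the set itself, the loadings and all of $\Psi$ are unknown. When $T$ is at least a power of $N$, arbitrary correlation turns out to be no more harmful than a single nuisance factor. The main new tool is a bound on population eigenvalues that holds simultaneously over all subsets of the strong set (Lemma 2). We also show that for fixed $T$ a positive fraction of strongly correlated disturbances rules out uniform consistency, which does not happen under mean shifts.

## 2. Theory

After stating the assumptions, we give a lower bound for principal components and a lower bound for all estimators. We then construct an estimator which attains the second bound. The last part treats a fixed number of observations.

### 2.1 The Model and the Loss

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Eigenvalues $\lambda_j$ and singular values $s_j$ are in descending order and padded with zeros. The $i$th column of $X$ is $X_i$. A set used as a subscript selects the corresponding variables, so that $X_A$ is a set of columns, $B_A$ a set of rows and $\Psi_A$ a principal submatrix.

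Fix $k\ge1$, $\kappa\ge2k$ and $\delta>0$. Except in Theorem 4, the positive constants $c$, $C$, $c_0$ and $\varepsilon_0$ depend only on these three numbers, and $c_0$ and $\varepsilon_0$ are sufficiently small.

**Assumptions**

1. The $f_t$ are i.i.d. $N(0,I_k)$, the $n_t$ are i.i.d. $N(0,\Psi)$, and $F$ is independent of $n$.
2. $|b_i|^2\le\kappa$ and $\Psi_{ii}\le\kappa$ for all $i$, and $\lambda_k(B'B)\ge N/\kappa$.
3. There is a set $\Phi$ of $N-M$ variables with $\|\Psi_\Phi\|\le\kappa$.
4. $T\ge N^\delta$ and $1\le M\le\varepsilon_0N$.

Let $\mathcal P(M)$ be the class of models satisfying Assumptions 1 to 3, and let $S$ be the complement of $\Phi$. Correlations within $S$, and between $S$ and $\Phi$, are unrestricted. Heaton and Solo define the weak set by bounding the absolute row sums of $\Psi_\Phi$, which implies Assumption 3. Our lower bounds have $\Psi_\Phi=I$, so the results hold under either definition.

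Let $P_F$ be the projection on the column space of $F$. An estimator is a rank $k$ orthogonal projection $\hat P$ computed from $X$, and its loss is

$$\ell(\hat P)=\|\hat P-P_F\|^2.$$

Since $F'F/T$ is close to $I_k$, this is of the same order as the mean squared residual from regressing the true factors on the estimated ones. It ignores rotation and scale. We define

$$r=r(M)=\frac1N+\frac{M}{N^{3/2}T^{1/2}}+\frac{M^2}{N^2T\log N}.$$

### 2.2 Principal Components

Let $\hat P_{PC}$ project on the first $k$ eigenvectors of $XX'$. The following elementary result is the benchmark.

**Theorem 1.** Under Assumption 4 there are models in $\mathcal P(M)$ for which, with probability tending to one as $N\to\infty$,
$$\ell(\hat P_{PC})\ge c\left(\frac1N+\frac{M^2}{N^2}\right).$$

Proof: See Appendix.

### 2.3 A Lower Bound for All Estimators

**Theorem 2.** Under Assumption 4, for all sufficiently large $N$,
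$$\inf_{\hat P}\ \sup_{\mathcal P(M)}\ \Pr\{\ell(\hat P)\ge cr\}\ge\tfrac13 .$$

Proof: See Appendix.

The proof uses known loadings and at most one nuisance factor in the disturbances. The second term of $r$ comes from a nuisance factor too weak to be located, a phenomenon familiar from Onatski, A., M. J. Moreira and M. Hallin (2013). The third remains even if the path of the nuisance factor is revealed. It adapts the matching of characteristic functions used by Cai and Jin and by Kotekal and Gao.

### 2.4 An Estimator Which Attains the Bound

Divide the dates into thirds. Split the first third into two halves, with data $X^{(0)}$ and $X^{(1)}$, and let $X^{(2)}$ contain the other two thirds. Let $T_0$ be the length of $X^{(0)}$, and put

$$d=\lceil T^{3/4}\rceil,\qquad p=k+32d,\qquad \omega^2=c_0\min(\log N,\ N/T).$$

*Step 1: selection.* For a set $J$ write $W_J=X^{(0)}_JX^{(0)\prime}_J$. Choose $J$ of size $N-M$ to minimise the spread of the trailing eigenvalues,
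$$\lambda_{k+1}(W_J)-\lambda_{T_0}(W_J).$$
Let $U_0$ contain the first $k$ eigenvectors of $W_J$. For $i\in J$ put
$$z_i=T_0^{-1/2}U_0'X^{(0)}_i,\qquad \hat\psi_i=T_0^{-1}|X_i^{(0)}|^2-|z_i|^2,$$
and let $z$ be the matrix with rows $z_i'$.

*Step 2: reduction.* Let $U_1$ contain the first $p$ eigenvectors of $X^{(1)}_JX_J^{(1)\prime}$. Put $Z=[\,z,\ X_J^{(1)\prime}U_1\,]$, and let $V$ be the column space of $X^{(2)}_JZ$.

*Step 3: extraction.* For $v\in V$ define
$$h(v)=\frac1N\sum_{i\in J}z_i\exp(\hat\psi_i|v|^2/2)\,\sin(v'X_i^{(2)}).$$
Choose a $k$-dimensional subspace $\hat U\subseteq V$ to minimise
$$\sup\{|h(v)|:\ v\in V,\ v\perp\hat U,\ |v|\le\omega\}.$$

*Step 4: joining.* Let $Q$ be an orthonormal basis of $\hat U$, with blocks $Q_2,Q_3$ for the second and last thirds. Repeat Steps 1 to 3 with the first two thirds interchanged, obtaining blocks $\tilde Q_1,\tilde Q_3$. Stack $\tilde Q_1\tilde Q_3^+Q_3$, $Q_2$ and $Q_3$ to form $\hat F$, where $^+$ is the Moore–Penrose inverse. Let $\hat P_M$ project on the columns of $\hat F$. If $\dim V<k$ in either run, define $\hat P_M$ arbitrarily.

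Step 1 need not find $\Phi$. Its purpose is to ensure that the harmful correlation among the retained variables lies in $O(d)$ directions. Step 2 captures those directions together with the factors, and Step 3 separates the two.

Selecting observations by the spectrum of their second moments is an idea from robust estimation (Diakonikolas, I., G. Kamath, D. Kane, J. Li, A. Moitra and A. Stewart (2016)). Reducing the dimension before using characteristic functions follows Diakonikolas, Iakovidis, Kane and Pittas.

**Theorem 3.** Under Assumptions 1 to 4, for all sufficiently large $N$,
$$\Pr\{\ell(\hat P_M)\le Cr\}\ge1-C/N.$$

**Corollaries to Theorems 2 and 3.** Under Assumption 4:

a) The minimax rate over $\mathcal P(M)$ is
$$r\asymp\begin{cases}1/N,& M\le\sqrt{NT},\\[2pt] M/(N^{3/2}T^{1/2}),&\sqrt{NT}\le M\le\sqrt{NT}\log N,\\[2pt] M^2/(N^2T\log N),& M\ge\sqrt{NT}\log N.\end{cases}$$

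b) The rate $1/N$ is attainable uniformly over $\mathcal P(M)$ if and only if $M=O(\sqrt{NT})$.

c) An estimator which does not use $M$ has loss at most $Cr(M)$ with probability at least $1-C(\log N)/N$.

Proofs: See Appendix.

### 2.5 A Fixed Number of Observations

If $T$ is fixed and $M\le N$, then $r\to0$ as $N\to\infty$. The next result shows that Theorem 3 does not extend to this case.

**Theorem 4.** Fix $T>k$ and $\varepsilon\in(0,1)$. There is a constant $c=c(k,T,\varepsilon)>0$ such that, for all sufficiently large $N$,
$$\inf_{\hat P}\ \sup_{\mathcal P(\lfloor\varepsilon N\rfloor)}\ \Pr\{\ell(\hat P)\ge c\}\ge\tfrac13 .$$

Proof: See Appendix.

Under mean shifts of a minority of the observations, a location can be estimated consistently in any fixed dimension. Theorem 4 therefore needs a different construction. It uses $T$ nuisance factors and unequal variances, matched through the mean value property of the heat equation (see Watson, N. A. (1973)).

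## 3. Discussion and Conclusions

Heaton and Solo describe two largely separate mechanisms, in which a large $N$ overcomes the disturbances and a large $T$ overcomes sampling error. For an optimal estimator the mechanisms interact, because a longer sample reveals the correlation and allows it to be removed.

The gain can be large. If $T=N^{1/2}$ and $M=N^{3/4}$, their bound on the squared error is of order $N^{-1/4}$. Principal components can have loss of order at least $N^{-1/2}$, while the minimax rate is $N^{-1}$. If $T=N$ and $M$ is a small fixed fraction of $N$, principal components can be inconsistent, and the minimax rate is still $N^{-1}$.

The results also answer the question in their title for this model. Suppose that a small fixed fraction of the disturbances may be strongly correlated. Extra variables reduce the minimax error like $1/N$ until $N$ is of order $T$, and like $1/\sqrt{NT}$ until $N$ is of order $T\log^2T$. After that, up to any fixed power of $T$, the error stays of order $1/(T\log T)$. With $T$ fixed, no number of variables drives it to zero.

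The estimator establishes what is statistically possible, but Steps 1 and 3 involve searches for which we have no efficient algorithm. The upper bound uses Gaussian, serially independent disturbances. We have not determined the largest admissible $\varepsilon_0$, or the rate when $T$ grows more slowly than every power of $N$.

## Appendix – Proofs of Theorems

Until the proof of Theorem 4, Assumption 4 is in force and $N$ is large. Thus every power of $\log N$ is negligible beside every positive power of $T$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants depending on $k,\kappa,\delta$. For matrices, $O(\cdot)$ refers to the operator norm. "With high probability" means with probability at least $1-C/N$. We define

$$\varepsilon=M/N,\qquad a_0=\sqrt{NT}+T,\qquad a_1=a_0+MT^{-1/5},\qquad a_2=a_0+M\log N,$$
$$\eta=N^{-1/2}+\sqrt{\frac{\log N}{T}},\qquad \sigma_q(\Sigma)=T\lambda_q(\Sigma)+\Big(T\sum_{j>q}\lambda_j(\Sigma)^2\Big)^{1/2}.$$

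We use the following standard facts. For the first three see Boucheron, S., G. Lugosi and P. Massart (2013) and Vershynin, R. (2018).

**(F1)** An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean, or its median, by $x$ with probability at most $\exp(-x^2/(2L^2))$.

**(F2)** Let $Y$ have at most $T$ rows, i.i.d. $N(0,\Sigma)$, and let $x\ge T$. With probability at least $1-2e^{-x}$,
$$\|YY'-(\operatorname{tr}\Sigma)I\|\lesssim\sqrt x\,\|\Sigma\|_F+x\|\Sigma\|.$$
This is Bernstein's inequality for $|Y'v|^2$ combined with a net of the sphere. Since $\|\Sigma\|_F^2\le\|\Sigma\|\operatorname{tr}\Sigma$, the square root of every eigenvalue of $YY'$ is then within $C\sqrt{x\|\Sigma\|}$ of $\sqrt{\operatorname{tr}\Sigma}$.

**(F3)** A standard Gaussian matrix with $\asymp T$ rows and $q=O(d)$ columns has $s_1\asymp s_q\asymp\sqrt T$ with probability at least $1-2e^{-cT}$.

**(F4)** For matrices of equal size, $s_{i+j-1}(Y+\tilde Y)\le s_i(Y)+s_j(\tilde Y)$ (Weyl) and $\sum_j(s_j(Y)-s_j(\tilde Y))^2\le\|Y-\tilde Y\|_F^2$ (Mirsky).

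**Lemma 1:** Let $Y$ have between $T/20$ and $T$ rows, i.i.d. $N(0,\Sigma)$, and let $q=O(d)$. With probability at least $1-e^{-cqT}$,
$$s_q(Y)^2\gtrsim T\lambda_{2q}(\Sigma)+\sum_{j>2q}\lambda_j(\Sigma).$$

**Proof of Lemma 1:** Call the right side $\tau^2$, and put $\lambda=\lambda_{2q}(\Sigma)$, which we may assume is positive. We may take $\Sigma$ diagonal and lower its first $2q$ entries to $\lambda$, since this decreases $YY'$ and leaves $\tau$ unchanged.

By (F3) applied to the first $2q$ columns, $s_{2q}(Y)\gtrsim\sqrt{T\lambda}$. By (F2), $s_{2q}(Y)\ge\sqrt{\operatorname{tr}\Sigma}-C\sqrt{T\lambda}$. Hence $s_{2q}(Y)\ge2c\tau$ with probability above $1/2$, so
$$\varphi=\Big(\sum_{j\le2q}(2c\tau-s_j(Y))_+^2\Big)^{1/2}$$
has median zero. By (F4) it is $\sqrt\lambda$-Lipschitz in the underlying standard Gaussian variables. If $s_q(Y)<c\tau$ then $\varphi\ge c\tau\sqrt q$. The result follows from (F1) and $\tau^2\ge T\lambda$. #

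The next lemma uses the product of two halves of a sample, as in Yata, K. and M. Aoshima (2010). A direct union bound over the $2^M$ subsets is too costly, so we first reduce their number by Maurey's sampling argument (Pisier, G. (1981)).

**Lemma 2:** Let $Y$ and $\tilde Y$ be independent, each with between $T/20$ and $T$ rows, i.i.d. $N(0,\Psi_S)$. With high probability, simultaneously for all $A\subseteq S$,
$$\sigma_{32d}(\Psi_A)\lesssim s_{2d}(Y_A\tilde Y_A')+MT^{-1/5}.$$

**Proof of Lemma 2:** Fix a list $\mathcal I$ of $m$ indices from $S$, with repetitions allowed. Let $\Lambda$ be the diagonal matrix of eigenvalues of $\Psi_{\mathcal I}$. Then $Y_{\mathcal I}\tilde Y_{\mathcal I}'$ has the law of $G\Lambda\tilde G'$, where $G$ and $\tilde G$ are independent standard Gaussian matrices.

Lemma 1 gives $s_{8d}(\tilde G\Lambda)\gtrsim\sigma_{16d}(\Psi_{\mathcal I})/\sqrt T$. Given $\tilde G$, the rows of $G\Lambda\tilde G'$ are i.i.d. with covariance $\tilde G\Lambda^2\tilde G'$. A second use of Lemma 1 therefore gives
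$$s_{4d}(Y_{\mathcal I}\tilde Y_{\mathcal I}')\gtrsim\sigma_{16d}(\Psi_{\mathcal I})\tag{A1}$$
with probability at least $1-2e^{-cdT}$. Take $m=\lfloor cdT/(2\log N)\rfloor$. There are at most $N^m$ lists, so with high probability (A1) holds for all of them and all columns of $Y$ and $\tilde Y$ have squared norm $O(T)$. Fix such an outcome.

Let $\pi_i$ be the columns of $\Psi_S^{1/2}$, and put $K_A=\sum_{i\in A}\pi_i\pi_i'$. This has the same nonzero eigenvalues as $\Psi_A$, and likewise for lists. Given a nonempty $A$, draw the entries of $\mathcal I$ independently and uniformly from $A$, and put $a=|A|/m$. Computing variances over this draw and applying Markov's inequality shows that some list satisfies both
$$\|aY_{\mathcal I}\tilde Y_{\mathcal I}'-Y_A\tilde Y_A'\|_F\lesssim\frac{MT}{\sqrt m},\qquad\|aK_{\mathcal I}-K_A\|_F\lesssim\frac M{\sqrt m}.$$
Any matrix $E$ has $s_j(E)\le\|E\|_F/\sqrt j$. Hence (F4) gives
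$$\sigma_{32d}(\Psi_A)\le a\,\sigma_{16d}(\Psi_{\mathcal I})+\frac{CMT}{\sqrt{md}},\qquad a\,s_{4d}(Y_{\mathcal I}\tilde Y_{\mathcal I}')\le s_{2d}(Y_A\tilde Y_A')+\frac{CMT}{\sqrt{md}}.$$
Combine these with (A1), and note that $T/\sqrt{md}\asymp T^{-1/4}\sqrt{\log N}\lesssim T^{-1/5}$. #

In Lemmas 3 to 5 we condition on $F$. By (F3) we may assume that its $k$ singular values are of order $\sqrt T$ on each block of dates used. For the selected set $J$ we write
$$A=J\cap S,\qquad H=J\cap\Phi,\qquad D=\Phi\setminus J.$$
Then $|D|=|A|\le M$. Since $H$ omits at most $2M$ variables, $\lambda_k(B_H'B_H)\ge N/(2\kappa)$ for small $\varepsilon_0$.

**Lemma 3:** With high probability:

(a) $z_i=\Theta b_i+O(\eta)$ and $\hat\psi_i=\Psi_{ii}+O(\eta)$ for all $i\in J$, where $\Theta$ is a $k\times k$ matrix with singular values of order one. In particular, $|z_i|\lesssim1$ and $s_k(z_H'B_H)\gtrsim N$.

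(b) $\|\Psi_A\|_F\lesssim a_2/\sqrt T$.

(c) $\sigma_{32d}(\Psi_A)\lesssim a_1$.

**Proof of Lemma 3:** All matrices refer to block 0. Let $\tilde n$ contain the coordinates of the columns of $(I-P_F)n$ in an orthonormal basis of $F^\perp$. Its $T_0-k$ rows are i.i.d. $N(0,\Psi)$. Gaussian and Bernstein tail bounds give, with high probability and for all $i,j$,
$$|X_i|^2+|n_i|^2\lesssim T,\qquad|P_Fn_i|^2\lesssim\log N,\qquad\Big|\frac{\tilde n_i'\tilde n_j}{T_0}-\Psi_{ij}\Big|\lesssim\sqrt{\frac{\log N}{T}},\tag{A2}$$
where $n_i$ and $\tilde n_i$ denote columns. Put $\nu=\operatorname{tr}\Psi_\Phi$. By (F2), with high probability
$$\|n_\Phi n_\Phi'-\nu I\|\lesssim a_0,\qquad\|n_\Phi B_\Phi\|\lesssim\sqrt{NT},\qquad\|n_D\|^2\lesssim a_2.\tag{A3}$$
The last bound holds for all of the at most $(N+1)^M$ possible sets $D$, on taking $x=C(T+M\log N)$.

It follows that $\|n_HB_H\|\lesssim\sqrt{Na_2}$. For every unit vector $v$ we therefore have
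$$v'W_Hv\ge\frac N{2\kappa}|F'v|^2-C\sqrt{Na_2}\,|F'v|+\nu-Ca_2\ge cNT|P_Fv|^2+\nu-C'a_2.\tag{A4}$$
The same calculation for $\Phi$ gives $\lambda_{T_0}(W_\Phi)\ge\nu-Ca_0$. Restricting to $F^\perp$ gives $\lambda_{k+1}(W_\Phi)\le\nu+Ca_0$. Since $\Phi$ is a candidate in Step 1,
$$\lambda_{k+1}(W_J)-\lambda_{T_0}(W_J)\lesssim a_0.\tag{A5}$$
Also $\lambda_{T_0}(W_J)\le\operatorname{tr}(\tilde n_J\tilde n_J')/(T_0-k)\le\nu+Ca_0+CM$. Hence
$$\lambda_{k+1}(W_J)\le\nu+Ca_2.\tag{A6}$$

*(a)* For unit $v\perp U_0$ we have $v'W_Hv\le v'W_Jv\le\lambda_{k+1}(W_J)$. By (A4) and (A6), $\|U_0U_0'-P_F\|^2\lesssim a_2/(NT)\lesssim\eta^2$. The claims follow from (A2), with $\Theta=U_0'F/\sqrt{T_0}$.

*(b)* Choose a unit $v\perp F$ with $|X_A'v|=\|\tilde n_A\|$. For $u$ in the column space of $F$,
$$|X_A'(u+tv)|^2\ge\tfrac12t^2\|\tilde n_A\|^2-CMT|u|^2.$$
Add this to (A4), and use $\|\tilde n_A\|^2\lesssim MT$ and the smallness of $\varepsilon_0$. On the unit sphere of the $(k+1)$-dimensional span of $F$ and $v$, the quadratic form of $W_J$ is then at least $\nu-Ca_2+\frac12\|\tilde n_A\|^2$. By (A6), $\|\tilde n_A\|^2\lesssim a_2$. Since $\tilde n_A$ has rank at most $T$, (A2) gives
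$$\|\Psi_A\|_F\lesssim\frac{\|\tilde n_A\|^2}{\sqrt T}+M\sqrt{\frac{\log N}{T}}\lesssim\frac{a_2}{\sqrt T}.$$

*(c)* For a fixed $D$, the quantity
$$\varphi_D=\Big(\sum_{j\le T_0}\big(|s_j(n_D)-\sqrt{\operatorname{tr}\Psi_D}|-C\sqrt T\big)_+^2\Big)^{1/2}$$
has median zero by (F2), and is $\sqrt\kappa$-Lipschitz by (F4). By (F1) and a union bound, with high probability $\varphi_D^2\lesssim T+M\log N$ for all $D$. So all but $d$ of these singular values are within $C\sqrt T+C\sqrt{M(\log N)/d}$ of $\sqrt{\operatorname{tr}\Psi_D}\lesssim\sqrt M$.

Consequently $n_Dn_D'$ is a multiple of $I$, plus a matrix of rank at most $d$, plus $O(a_1)$. By (A5), $W_J$ has the same form with rank $k$. By (A3), $n_\Phi n_\Phi'$ has it with rank zero. Compressing to $F^\perp$, we see that
$$\tilde n_A\tilde n_A'=\tilde n_J\tilde n_J'-\tilde n_\Phi\tilde n_\Phi'+\tilde n_D\tilde n_D'$$
has this form with rank at most $k+d<2d$.

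Split the rows of $\tilde n_S$ into halves $Y$ and $\tilde Y$. Then $Y_A\tilde Y_A'$ is an off-diagonal block of $\tilde n_A\tilde n_A'$, to which the multiple of $I$ contributes nothing. Thus $s_{2d}(Y_A\tilde Y_A')\lesssim a_1$, and Lemma 2 gives (c). #

**Lemma 4:** With high probability, $|F^{(2)\prime}v|^2\lesssim Tr$ for every unit vector $v\perp V$.

**Proof of Lemma 4:** Condition on block 0, assume the conclusions of Lemma 3, and keep only the variables in $J$. Let $g_t$ contain the first $32d$ standardised population principal components of the disturbances in $A$, omitting any with zero variance. Regression on $g_t$ gives $n_t=\Gamma g_t+e_t$, where $e_t\sim N(0,\Sigma)$ is independent of $g_t$.

The operator and Frobenius norms of a positive semidefinite matrix are at most the sums of those of its diagonal blocks. Since $\Sigma_H\preceq\Psi_H$, Lemma 3(c) gives
$$T\|\Sigma\|+\sqrt T\,\|\Sigma\|_F\lesssim a_1.\tag{A7}$$

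For $j=1,2$ write $X^{(j)}=\Xi_j\Lambda'+E_j$, where $\Lambda=[B,\Gamma]$ and $\Xi_j$ has rows $(f_t',g_t')$. By (F3), applied to the Gaussian columns and to their projections on the complement of $F^{(j)}$, both $\Xi_j$ have all singular values of order $\sqrt T$.

Let $\Pi$ project on the columns of $\Lambda$, and put $L_j=X^{(j)}\Pi$, which has rank at most $p$. Apply (F2) and (A7) to $E_j\Pi$, and to the matrix formed by stacking the $E_j(I-\Pi)$. With high probability, for a scalar $\nu_1$,
$$L_j=\Xi_j\Lambda'+O(\sqrt{a_1}),$$
$$X^{(1)}X^{(1)\prime}=L_1L_1'+\nu_1I+O(a_1),\qquad X^{(1)}X^{(2)\prime}=L_1L_2'+O(a_1).$$
The second relation gives $\lambda_{p+1}(X^{(1)}X^{(1)\prime})\le\nu_1+Ca_1$, and hence $\|(I-U_1U_1')L_1\|\lesssim\sqrt{a_1}$.

Let $v\perp V$ be a unit vector, and put $y=L_2'v$. Since $U_1'X^{(1)}X^{(2)\prime}v=0$, the third relation gives $|U_1'L_1y|\lesssim a_1$. Therefore $|L_1y|\lesssim a_1+\sqrt{a_1}|y|$. Since $|\Xi_2\Lambda'y|\asymp|\Xi_1\Lambda'y|$, the first relation gives
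$$|y|^2=v'L_2y\le|L_2y|\lesssim|L_1y|+\sqrt{a_1}|y|\lesssim a_1+\sqrt{a_1}|y|.$$
Thus $|y|\lesssim\sqrt{a_1}$, and so $|\Lambda\Xi_2'v|\lesssim\sqrt{a_1}$.

We also have $z'X^{(2)\prime}v=0$, which reads
$$-z_H'B_HF^{(2)\prime}v=(n^{(2)}_Hz_H)'v+z_A'(\Lambda\Xi_2'v)_A+(E_{2,A}z_A)'v.$$
By (F2), (A7) and the bound just proved, the right side is $O(\sqrt{NT}+\sqrt{Ma_1})$. Lemma 3(a) now gives $|F^{(2)\prime}v|^2\lesssim T/N+Ma_1/N^2\lesssim Tr$. #

Since $r\to0$, Lemma 4 also shows that $\dim V\ge k$ with high probability.

**Lemma 5:** With high probability, $|F^{(2)\prime}v|^2\lesssim Tr$ for every unit vector $v\in V$ with $v\perp\hat U$.

**Proof of Lemma 5:** Keep the notation of the last proof and condition also on block 1, so that $Z$ is fixed. Put
$$\Delta=\varepsilon+\omega\sqrt{T/N}\le\varepsilon_0+\sqrt{c_0}.$$
Take $c_0\le\min\{1,\delta/(100\kappa)\}$, so that $e^{\kappa\omega^2}\le T^{1/100}$. Before the last display of this proof, no implicit constant depends on $c_0$ or $\varepsilon_0$.

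Let $\bar g_t$ be a standard Gaussian vector whose entries span the same space as those of $g_t$ and $Z'n_t$. Its dimension is $O(d)$. Write $n_t=\bar\Gamma\bar g_t+\bar e_t$, where $\bar e_t$ is independent of $\bar g_t$ and has covariance $\bar\Sigma\preceq\Sigma$. Let $\bar G$ and $\bar E$ be the corresponding matrices on block 2. Then $V$ is a function of $\bar G$, and so is independent of $\bar E$. Condition on $\bar G$, assuming as we may that $\|\bar G\|\lesssim\sqrt T$.

Let $\gamma_i'$ be the rows of $\bar\Gamma$. Since $\bar\Gamma\bar\Gamma'\preceq\Psi_J$ has rank $O(d)$, Lemma 3(b) gives
$$\|\bar\Gamma_H\|\lesssim1,\qquad\sum_{i\in J}|\gamma_i|^2\lesssim d+\sqrt d\,\|\Psi_A\|_F\lesssim a_2T^{-1/8}.\tag{A8}$$

*The mean of $h$.* Let $v\in V$ with $|v|\le\omega$. Put $\theta=F^{(2)\prime}v$ and $w_i=\exp\{(\hat\psi_i-\Psi_{ii})|v|^2/2\}$. By Lemma 3(a), $w_i=1+o(1)$ uniformly. The conditional mean of $h(v)$ is
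$$\bar h(v)=\frac1N\sum_{i\in J}z_iw_i\,e^{|\gamma_i|^2|v|^2/2}\sin(b_i'\theta+\gamma_i'\bar G'v).$$
By (A8), replacing the exponential by one changes this by $O(T^{1/100-1/8}\omega^2a_2/N)$. That is $O(\Delta)$, because $\omega^2\le\log N$ and $\omega\sqrt{T/N}\le1$. Deleting the terms with $i\in A$ then changes it by $O(\varepsilon)$. Deleting $\gamma_i'\bar G'v$ from the remaining terms changes it by $O(N^{-1/2}|\bar\Gamma_H\bar G'v|)=O(\omega\sqrt{T/N})$. Hence $\bar h(v)=h_0(v)+O(\Delta)$, where
$$h_0(v)=\frac1N\sum_{i\in H}z_iw_i\sin(b_i'\theta)=\frac1Nz_H'B_H\theta+o(1)|\theta|+O(|\theta|^3).$$
By Lemma 3(a) there is a constant $c_1>0$ such that
$$h_0(v)=0\ \text{ if }\theta=0,\qquad|h_0(v)|\ge c_1|\theta|\ \text{ if }|\theta|\le c_1.\tag{A9}$$

*The fluctuation of $h$.* For fixed $v$, each coordinate of $h(v)$ is a function of $\bar E'v\sim N(0,|v|^2\bar\Sigma)$ with partial derivatives $O(T^{1/100}/N)$. Treat $H$ and $A$ separately and use (A7). As a function of standard Gaussian variables, the coordinate has Lipschitz constant at most
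$$C\omega T^{1/100}N^{-1}\big(\sqrt N+\sqrt{Ma_1/T}\big).$$
The ball of radius $\omega$ in $V$ has a net of mesh $\omega/(NT)$ with at most $(3NT)^{Cd}$ points. With high probability $h$ and $\bar h$ are $O(T)$-Lipschitz in $v$. By (F1) and a union bound, with high probability
$$\sup_v|h(v)-\bar h(v)|\lesssim\omega T^{-1/10}\,\frac{\sqrt{NT}+\sqrt{Ma_1}}N+\frac\omega N\lesssim\Delta,$$
where we used $Ma_1\lesssim NT+M^2$. Thus $|h-h_0|\le C_1\Delta$ on the whole ball.

*Conclusion.* Take a $k$-dimensional subspace of $V$ containing the projections on $V$ of the columns of $F^{(2)}$. Every $v\in V$ orthogonal to it has $\theta=0$, so its criterion in Step 3 is at most $C_1\Delta$. Hence $|h_0(v)|\le2C_1\Delta$ for all $v\in V$ with $v\perp\hat U$ and $|v|\le\omega$.

Choose $c_0$ and $\varepsilon_0$ so that $2C_1\Delta<c_1^2$. If one of these $v$ had $|\theta|>c_1$, shrinking it until $|\theta|=c_1$ would contradict (A9). So (A9) gives $|\theta|\lesssim\Delta$ for all of them. For unit vectors this means
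$$|F^{(2)\prime}v|^2\lesssim\frac{\Delta^2}{\omega^2}\lesssim\frac TN+\frac{\varepsilon^2}{\log N}\le Tr.\quad\#$$

All the lower bounds use the following loadings. Divide the variables into $k$ groups, each of size at least $N/(2k)$, and let $b_i$ be the $j$th unit vector in group $j$. Outside group 1 the disturbances are independent standard normal. Group 1 has $N_1$ variables, and $f$ denotes the first column of $F$.

**Proof of Theorem 1:** Place $S$ in group 1, let $1_S$ be its indicator vector, and take $\Psi=I+1_S1_S'$. Put $W=XX'$ and $y=X'f$. Given $F$, the matrix $(I-P_F)n$ is independent of $y$. Given $F$ and $y$, the vector $(I-P_F)Wf=(I-P_F)ny$ therefore has $T-k$ independent Gaussian coordinates of variance $y'\Psi y=|y|^2+(1_S'y)^2$.

Now $1_S'y=M|f|^2+O_p(M\sqrt T)$, and the sum of the $y_i$ over group 1 is $N_1|f|^2+O_p(N\sqrt T)$. So with probability tending to one $y'\Psi y\gtrsim(N+M^2)T^2$, and
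$$\|(I-P_F)WP_F\|^2\gtrsim(N+M^2)T^2,\qquad\|W\|\le\operatorname{tr}W\lesssim NT.$$
Since $(I-\hat P_{PC})W\hat P_{PC}=0$, we have $\|(I-P_F)WP_F\|\le2\|W\|\,\|\hat P_{PC}-P_F\|$. The result follows. #

**Proof of Theorem 2:** In group 1 let
$$X_i=f+\beta_iu+e_i,\qquad u\sim N(0,I_T/T),\qquad e_i\sim N(0,I_T),$$
where the scalars $\beta_i$ are i.i.d. from a prior and all the terms are independent. Given $\beta$, this is model (1) with $\Psi=I+\beta\beta'/T$. It belongs to $\mathcal P(M)$ if at most $M$ of the $\beta_i$ are nonzero and $\max_i\beta_i^2\le T$. Each prior below has this property with probability tending to one.

It suffices to treat the largest of the three terms of $r$. In each case we find $\tau$ with $\tau^2\asymp Tr$ and $E|\beta_i|\lesssim\tau$, such that every estimator $\hat f$ satisfies
$$\Pr\{|\hat f-f|\ge\tau/10\}\ge\tfrac12-o(1).\tag{A10}$$
The other groups are independent of $f$ and of group 1, and may be ignored in proving (A10).

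To see that (A10) is enough, write the average of the columns in group 1 as $f+w$. Given $\beta$, the vector $w$ is $N(0,(\bar\beta^2/T+1/N_1)I)$ and independent of $F$, where $\bar\beta$ is the mean of the $\beta_i$. Hence $|P_Fw|=o_p(\tau)$ and $|w|=o_p(\sqrt T)$. With probability tending to one, $\hat f=\hat P(f+w)$ satisfies
$$|\hat f-f|\le2\sqrt T\,\|\hat P-P_F\|+|P_Fw|.$$
Thus (A10) gives $\ell(\hat P)\gtrsim\tau^2/T$ with probability at least $\frac12-o(1)$ under the prior, and so also under some model in $\mathcal P(M)$.

*First term.* Take $\beta=0$ and $\tau^2=T/N$. The posterior of $f$ is Gaussian with covariance $I/(N_1+1)$. Its mass on any ball of radius $\tau/10$ tends to zero, which gives (A10).

In the other two cases $M\ge\sqrt{NT}$. In particular $M\to\infty$, so $\Pr\{\beta_i\ne0\}\le\varepsilon/2$ ensures the required sparsity.

*Second term.* Let $\beta_i=a$ with probability $\varepsilon/2$ and $\beta_i=0$ otherwise, where $a^2\varepsilon/2=c_2\sqrt{T/N}$ for a small constant $c_2$. Then $a\le1$. Put $\tau=a\varepsilon/2$, so that $\tau^2\asymp\varepsilon\sqrt{T/N}$. With $\mu=f+\tau u$ and $\xi_i=\beta_i-\tau$ we have $X_i=\mu+\xi_iu+e_i$. Reveal $\mu$ to the estimator.

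Let $\mathbb P_u$ be the law of $(\mu,X_1-\mu,\dots,X_{N_1}-\mu)$ given $u$. Let $\mathbb Q$ be the law under which these vectors are independent $N(0,I_T)$. The $\xi_i$ have mean zero, are bounded by one, and have variance at most $c_2\sqrt{T/N}$. For $|u|\le2$ it follows that
$$\int\Big(\frac{d\mathbb P_u}{d\mathbb Q}\Big)^2d\mathbb Q=e^{\tau^2|u|^2}\big(Ee^{\xi_1\xi_2|u|^2}\big)^{N_1}\le\exp(4+Cc_2^2T).$$
Put $\hat u=(\mu-\hat f)/\tau$. Under $\mathbb Q$ it is independent of $u$. By the chi-square lower tail, every ball of radius $1/10$ contains $u$ with probability at most $e^{-T}$. The Cauchy–Schwarz inequality gives
$$\Pr\{|\hat u-u|\le1/10,\ |u|\le2\}^2\le\exp(4+Cc_2^2T-T)\to0.$$
Since $|\hat f-f|=\tau|\hat u-u|$, this proves (A10).

*Third term.* Fix a real Schwartz function $\zeta$ whose Fourier transform equals one on $[-1,1]$, and let $C_\zeta=\int|d\zeta/dx|\,dx$. Put
$$\Omega^2=24\log N,\qquad\tau=\frac{\varepsilon}{2C_\zeta\Omega},\qquad q(x)=\Omega\zeta(\Omega(x-\tau))-\Omega\zeta(\Omega(x+\tau)).$$
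The positive and negative parts $q_+$ and $q_-$ have the same mass $m\le\varepsilon/2$. For each fixed $j\ge1$, $\int|x|^j|q|\lesssim\tau$. With $\iota_x$ denoting the unit mass at $x$, define the probability measures
$$\nu_+=\frac{\iota_\tau+q_-}{1+m},\qquad\nu_-=\frac{\iota_{-\tau}+q_+}{1+m}.$$
Their characteristic functions agree on $[-\Omega,\Omega]$.

Choose a sign at random, draw the $\xi_i$ from $\nu_\pm$, and set $\beta_i=\xi_i\mp\tau$. Then $\Pr\{\beta_i\ne0\}\le\varepsilon/2$ and $E|\beta_i|\lesssim\tau$. The moment bounds and $N\le T^{1/\delta}$ give $\max_i\beta_i^2\le T$ with probability tending to one. Here the $\beta_i$ are i.i.d. given the sign, which does not affect the reduction to (A10). With $\mu=f\mp\tau u$ we again have $X_i=\mu+\xi_iu+e_i$. Reveal both $\mu$ and $u$, and suppose $\frac12\le|u|\le2$.

Given $u$ and the sign, $\mu$ is independent of the vectors $X_i-\mu$. Its two possible laws differ by $O(\tau)=o(1)$ in total variation. The vector $X_i-\mu$ depends on the sign only through $u'(X_i-\mu)/|u|^2$, whose law is $\nu_\pm*N(0,|u|^{-2})$. By Fourier inversion these two densities differ everywhere by at most
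$$C\int_{|t|>\Omega}e^{-t^2/8}dt\lesssim N^{-3}.$$
Each puts mass $O(N^{-2})$ outside $[-N,N]$, so their total variation distance is $O(N^{-2})$.

Summing over $i$, the laws of all the observations under the two signs differ by $o(1)$. The corresponding values $f=\mu\pm\tau u$ are at least $\tau$ apart, which proves (A10). #

**Proof of Theorem 3:** Any vector orthogonal to $\hat U$ is the sum of a vector orthogonal to $V$ and a vector in $V$ orthogonal to $\hat U$. Let $F_j$ be the rows of $F$ in the $j$th third. Applying Lemmas 4 and 5 to both runs, we find $k\times k$ matrices $R$ and $\tilde R$ of norm $O(\sqrt T)$ such that
$$Q_jR=F_j+O(\sqrt{Tr})\quad(j=2,3),\qquad\tilde Q_j\tilde R=F_j+O(\sqrt{Tr})\quad(j=1,3).$$
Since $s_k(F_3)\gtrsim\sqrt T$ and $r\to0$, we have $s_k(\tilde Q_3)\gtrsim1$. Hence $\tilde Q_3^+Q_3R=\tilde R+O(\sqrt{Tr})$, and so $\hat FR=F+O(\sqrt{Tr})$. Both projections have rank $k$, and therefore
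$$\ell(\hat P_M)=\|(I-\hat P_M)P_F\|^2\le\frac{\|F-\hat FR\|^2}{s_k(F)^2}\lesssim r.\quad\#$$

**Proof of the Corollaries:** Parts a) and b) follow by comparing the three terms of $r$.

For c) we use the method of Lepski, O. V. (1991). Compute $\hat P_m$ on the grid $m=\min(2^j,\lfloor\varepsilon_0N\rfloor)$, $j\ge0$. With $C$ as in Theorem 3, select the smallest $m$ such that $\|\hat P_m-\hat P_{m'}\|\le2\sqrt{Cr(m')}$ for all larger grid points $m'$.

Let $m^*$ be the first grid point with $m^*\ge M$. The classes are nested, so the bound of Theorem 3 holds at all grid points from $m^*$ upwards with probability $1-O((\log N)/N)$. On that event the selected point is at most $m^*$, and the loss is at most $9Cr(m^*)\le36Cr(M)$. #

**Proof of Theorem 4:** We construct a prior which does not depend on $N$, and a small displacement of its parameters which moves the factor space without changing the law of the data.

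*The prior.* Let $\mathcal B=[-1,1]^T\times[0,\frac12]$. Let $\phi_1,\phi_2,\dots$ be the nonconstant sines and cosines of the Fourier basis of this box, ordered by frequency and bounded by one. Let the $\xi_j$ be i.i.d. with density $\cos^2(\pi x/2)$ on $[-1,1]$. Then
$$q_\xi=\frac1{\operatorname{vol}\mathcal B}\Big(1+\sum_j\frac{\xi_j\phi_j}{2j^2}\Big)$$
is a probability density on $\mathcal B$. Independently, let $m$ be uniform on $[-\frac14,\frac14]^T$, and let $G$ be a $T\times T$ matrix of i.i.d. $N(0,1/(4T))$ entries. Put $\pi=\varepsilon/2$.

Each variable in group 1 is independently declared strong with probability $\pi$. With independent $e_i\sim N(0,I_T)$, let $X_i=f+e_i$ for a weak variable. For a strong variable draw $(y_i,\tau_i)$ from $q_\xi$ and let
$$X_i=f+G(y_i+m)+\sqrt{1-\tau_i}\;e_i.$$
Given $m$, the labels and the $(y_i,\tau_i)$, the disturbances are Gaussian, i.i.d. over time, and have variances at most 2. The model therefore lies in $\mathcal P(\lfloor\varepsilon N\rfloor)$ with probability tending to one.

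*A representation.* Fix an invertible $G$ and $m\in[-\frac12,\frac12]^T$. We claim that
$$N(-Gm,I)=\int_{\mathcal B}N(Gy,(1-\tau)I)\,\rho_m(y,\tau)\,dy\,d\tau\tag{A11}$$
for a signed function $\rho_m$ with integral one, whose periodic extension is smooth jointly in $(m,y,\tau)$.

Let $\mathcal A=\frac12\sum_{j,l}[(G'G)^{-1}]_{jl}\,\partial_{y_j}\partial_{y_l}$. The density $u(y,\tau)$ of $N(-m,\tau(G'G)^{-1})$ satisfies $\partial_\tau u=\mathcal Au$. For fixed $x$, the density $w(y,\tau)$ of $N(Gy,(1-\tau)I)$ at $x$ satisfies $\partial_\tau w=-\mathcal Aw$. Take a smooth $\chi$ which equals one on $[-0.6,0.6]^T\times[0,\frac18]$ and vanishes, for $\tau\ge0$, outside $[-0.9,0.9]^T\times[0,\frac14]$. For $\tau>0$ set
$$\rho_m=-(\partial_\tau-\mathcal A)(\chi u).$$
This vanishes wherever $\chi$ is locally constant, and in particular near the singular point $(-m,0)$. Away from that point $u$ vanishes to infinite order as $\tau\downarrow0$. This proves the smoothness. Integration by parts gives
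$$\frac d{d\tau}\int\chi uw\,dy=-\int\rho_mw\,dy.$$
Integrating over $\tau$ gives $\int_{\mathcal B}\rho_mw=w(-m,0)$, which is (A11). Integrating also over $x$ gives $\int\rho_m=1$.

*The displacement.* Let $\vartheta=(F,G,m,\xi)$ and $\mu=f+Gm$. By (A11), given $\vartheta$ the columns in group 1 are i.i.d. with law
$$\int_{\mathcal B}N(\mu+Gy,(1-\tau)I)\,\big[(1-\pi)\rho_m+\pi q_\xi\big]\,dy\,d\tau.\tag{A12}$$
For a small nonzero $a\in\mathbb R^T$, define the sequence $\zeta=\zeta(G,m,a)$ by
$$\pi(q_{\xi+\zeta}-q_\xi)=(1-\pi)(\rho_m-\rho_{m+a}).$$
The right side has integral zero. For fixed $G$ its $j$th Fourier coefficient is $O(|a|j^{-4})$, by smoothness. Hence $\sum_j\zeta_j^2=O(|a|^2)$.

Let $\mathcal T$ replace $(f,m,\xi)$ by $(f-Ga,\,m+a,\,\xi+\zeta)$ and leave the rest of $\vartheta$ unchanged. This preserves $\mu$ and (A12). So $\vartheta$ and $\mathcal T\vartheta$ give the same law of $X$ for every $N$, whenever $\mathcal T\vartheta$ is in the support of the prior.

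The square root of the density of $\xi_j$ is Lipschitz and compactly supported. Squared Hellinger distance is subadditive over independent coordinates, so shifting $\xi$ by $\zeta$ changes its law by $O((\sum_j\zeta_j^2)^{1/2})$ in total variation. Given $G$, the shifts of $f$ and $m$ also change their laws by amounts tending to zero with $a$. By bounded convergence we can fix $a\ne0$ so that the laws of $\vartheta$ and $\mathcal T\vartheta$ differ by at most $0.05$.

Since $T>k$, the vector $Ga$ is almost surely outside the column space of $F$. Thus $\mathcal T$ almost surely changes $P_F$. Choose $c>0$ so that the change is at least $2\sqrt c$ in norm with probability at least $0.95$. Neither $a$ nor $c$ depends on $N$.

For any estimator let $\alpha(\vartheta)=\Pr\{\ell(\hat P)<c\mid\vartheta\}$, and set $\alpha=0$ off the support of the prior. On the event just described, $\alpha(\vartheta)+\alpha(\mathcal T\vartheta)\le1$. Taking expectations gives $2E\alpha(\vartheta)-0.05\le1.05$. The loss is therefore at least $c$ with prior probability at least $0.45$. Since the model lies in $\mathcal P(\lfloor\varepsilon N\rfloor)$ with probability tending to one, the theorem follows. #
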